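# Separating White Variance-Dependent Sources with Sample Lagged Covariances: Exact Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the variance-dependent model of blind source separation, each source is an i.i.d. signal multiplied by an activity level. All lagged covariances vanish, and Kawanabe and Müller (2005) therefore excluded TDSEP/SOBI from their consistency results. We show that the *sample* lagged covariances can still reveal the mixing matrix, and we determine how accurately. Let $T$ be the sample size and $L$ the largest lag. For activity levels bounded above and away from zero, and normalized sources with eight moments, we find the error of SOBI up to constant factors, for every activity sequence and all $L\le T/2$. When moreover the normalized sources are Gaussian and $L\le T^{2/3}$, we find the order of the minimax error among all estimators which see only the sample covariances up to lag $L$ and know the activity levels. An example shows that the exponent $2/3$ cannot be raised. In particular, SOBI with suitably many lags is $\sqrt T$-consistent for non-proportional Lipschitz activity profiles. For a class of Gaussian-driven activity levels with correlations decaying like $\tau^{-\alpha}$, the two theorems place the boundary of consistency at $\alpha=1/2$.

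**Keywords:** blind source separation, variance dependencies, SOBI, minimax lower bounds, long memory

## 1. Introduction

Blind source separation (BSS) seeks to recover hidden signals $s(t)\in\mathbb R^n$ from mixtures

$$x(t)=As(t),\qquad t=1,\dots,T,$$

where the invertible matrix $A$ is unknown. Independent component analysis (ICA) does this by assuming that the sources are independent. Hyvärinen and Hurri (2004) allowed them to depend on each other through their variances, with no model for that dependence.

Kawanabe and Müller (2005) used estimating functions to show that many standard algorithms remain locally consistent in this larger model. Their list has one exception. TDSEP/SOBI (Ziehe and Müller, 1998; Belouchrani et al., 1997) jointly diagonalizes lagged covariance matrices, and in this model their expectations are zero. The algorithm is accordingly classified as always unavailable (their Table 2 and Appendix A.4).

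Later work takes the same view of white sources. The asymptotic theory of Miettinen et al. (2016) needs distinct autocovariances, and Virta and Nordhausen (2021) treat the white components as one unidentifiable block. Miettinen et al. (2020) add fourth-order terms to SOBI in order to separate white sources with volatility clustering. These analyses keep the set of lags fixed.

The situation changes when the number of lags grows. A sample lagged covariance of a white signal is pure noise, but the variance of this noise depends on the autocorrelation of the squared signal. This is a familiar nuisance in tests for white noise (Lobato et al., 2002; Dalla et al., 2022), and Shao (2011) showed that under weak dependence it disappears from portmanteau statistics with many lags. We use it as a source of information. The SOBI contrast is a sum of squares, so its expectation is a lagged fourth-order contrast, similar to that of Hyvärinen (2001). With enough lags, this expectation can dominate the fluctuations.

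We prove two theorems, for activity levels bounded above and away from zero and normalized sources with eight moments. The first gives matching upper and lower bounds on the error of SOBI. The second gives the best order of error of *any* function of the sample covariances up to lag $L\le T^{2/3}$, when the normalized sources are Gaussian. Its lower bound holds even if the activity levels are disclosed to the estimator. Thus the exception in the results of Kawanabe and Müller can be removed for suitably persistent activity levels, while for the short-memory levels of Section 6.2 no other use of these covariances can remove it. We are not aware of an earlier lower bound of this kind.

Section 2 fixes the model, and Section 3 studies the noise in the sample covariances. Section 4 treats SOBI, and Section 5 treats arbitrary estimators. Examples follow in Section 6. The main technical estimate is proved in Appendix A.

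## 2. The Model and Lag-Covariance Estimators

The number of sources $n\ge2$ is fixed, and $s_i(t)=v_i(t)z_i(t)$. We assume:

(i) the positive activity levels $V=(v(1),\dots,v(T))$ are independent of the normalized sources $z$;

(ii) the vectors $z(t)$ are i.i.d., and their components are independent with zero mean, unit variance and finite eighth moments;

(iii) $T^{-1}\sum_t v_i^2(t)=1$ and $\kappa^{-1}\le v_i^2(t)\le\kappa$ for all $i$ and $t$.

The normalization in (iii) is a convention, since scale factors can be moved into $A$. Until Section 6.2 we condition on $V$, so it is an arbitrary deterministic array, which may change with $T$. We put $v_i(t)=0$ for $t\notin\{1,\dots,T\}$.

The letters $c,C$ denote positive constants depending only on $n$, $\kappa$ and the law of $z$, and $\asymp$ means equality up to such factors. All bounds are asserted for $T$ above a threshold depending on the same quantities. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

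The sample lagged covariances are

$$\widehat R(\tau)=\frac1T\sum_{t=\tau+1}^T x(t)x^\top(t-\tau).$$

Throughout, $1\le L\le T/2$. A *lag-covariance estimator* is a measurable function $\widehat B$ of $\widehat R(0),\dots,\widehat R(L)$. Methods which compute covariances in separate time windows, such as that of Pham and Cardoso (2000), are outside this class.

Given weights $\omega_1,\dots,\omega_L\ge0$, not all zero, the *SOBI estimator* is a measurable global maximizer $B=(b_1,\dots,b_n)^\top$ of

$$T\sum_{\tau=1}^L\omega_\tau\sum_{k=1}^n\{b_k^\top\widehat R(\tau)b_k\}^2\qquad\text{subject to}\quad B\widehat R(0)B^\top=I.\tag{1}$$

Weights in $\{0,1\}$ give the usual algorithm with an arbitrary set of lags. If $\widehat R(0)$ is singular, the estimator is defined arbitrarily.

Performance is measured by the minimum distance index of Ilmonen et al. (2010), without its normalizing constant:

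$$\operatorname{err}(B)=\inf_P\|PBA-I\|_F\le\sqrt n .$$

Here $P$ ranges over the monomial matrices, that is, products of a permutation and an invertible diagonal matrix.

The activity levels enter our results through the quantities in Table 1.

| symbol | definition | meaning |
|---|---|---|
| $M_{ij}(\tau)$ | $T^{-1}\sum_t v_i^2(t)v_j^2(t-\tau)$ | lagged moments of the variances |
| $\Delta_{ij}(t)$ | $v_i^2(t)-v_j^2(t)$ | difference of two variances |
| $\gamma_{ij}(\tau)$ | $T^{-1}\sum_t\Delta_{ij}(t)\Delta_{ij}(t-\tau)$ | autocovariance of that difference |

Table 1: Notation for the activity levels ($\tau\in\mathbb Z$).

Define

$$S_{ij}=\frac1{|\omega|}\sum_{\tau=1}^L\omega_\tau\gamma_{ij}(\tau),\qquad \mathcal I_{ij}=\sum_{k=1}^n\ \sum_{1\le|\tau|\le L}\{M_{ik}(\tau)-M_{jk}(\tau)\}^2,$$

and put $S=\min_{i\ne j}S_{ij}$ and $\mathcal I=\min_{i\ne j}\mathcal I_{ij}$. The function $\gamma_{ij}=(M_{ii}-M_{ji})-(M_{ij}-M_{jj})$ is even in $\tau$. Hence

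$$S_{ij}^2\le\sum_{\tau=1}^L\gamma_{ij}^2(\tau)\le\mathcal I_{ij}\le CL.\tag{2}$$

## 3. General Properties of the Sample Lagged Covariances

Let $\widehat R_s(\tau)$ be the sample lagged covariances of the sources, and put

$$\xi(\tau)=\sqrt T\,\widehat R_s(\tau),\qquad W=\widehat R_s(0)^{-1/2}.$$

The constraint in (1) says that $BA=QW$ for an orthogonal matrix $Q=(q_1,\dots,q_n)^\top$. By (iii) and independence in time, $\mathrm E\|\widehat R_s(0)-I\|^2\le C/T$. The event $\mathcal G=\{\|\widehat R_s(0)-I\|\le1/2\}$ therefore has probability at least $1-C/T$.

For weights $\omega\in\mathbb R^L$ of either sign, consider the biquadratic form and its expectation

$$\Phi_\omega(p,q)=\sum_\tau\omega_\tau\{p^\top\xi(\tau)q\}^2,\qquad \bar\Phi_\omega(p,q)=\sum_\tau\omega_\tau\sum_{i,j}M_{ij}(\tau)p_i^2q_j^2 .$$

The noise after whitening is

$$\mathcal E_\omega(p,q)=\Phi_\omega(Wp,Wq)-\bar\Phi_\omega(p,q).$$

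The norm of such a form is its largest absolute value on pairs of unit vectors.

**Lemma 1** *Let $|\omega|=1$. There is a form $\mathcal E^0_\omega$, equal to $\Phi_\omega-\bar\Phi_\omega$ plus a deterministic linear function of $\widehat R_s(0)-I$, such that*

$$\mathrm E\|\mathcal E^0_\omega\|^2\le C,\qquad \mathrm E\big[\|\mathcal E_\omega-\mathcal E^0_\omega\|1_{\mathcal G}\big]\le CT^{-1/2}.$$

**Proof** Fix unit vectors $p,q$, and put $y_t=p^\top s(t)$ and $y'_t=q^\top s(t)$. Then

$$\Phi_\omega(p,q)=\frac1T\sum_{\tau,t}\omega_\tau\,y_t^2(y'_{t-\tau})^2+\frac2T\sum_\tau\sum_{t>u}\omega_\tau\,y_ty'_{t-\tau}y_uy'_{u-\tau}.$$

Each product has a bounded second moment. Two terms of the first sum are independent unless they share a time. Its variance is thus at most $CT^{-1}(\sum_\tau|\omega_\tau|)^2\le C$.

In a term of the second sum, the latest time $t$ and the earliest time $u-\tau$ each occur once. Two such terms are therefore uncorrelated unless their latest times agree and their earliest times agree. In that case their pairs of middle times have the same sum. If these pairs differ, some middle time occurs exactly once in the product, and the correlation is again zero. A given multiset of four times comes from at most two triples $(\tau,t,u)$. So the second sum has variance at most $C\sum_\tau\omega_\tau^2=C$.

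A biquadratic form is determined by its values at a fixed finite set of points. Hence $\mathrm E\|\Phi_\omega-\bar\Phi_\omega\|^2\le C$.

Finally, $\|\bar\Phi_\omega\|\le C\sqrt T$. Let $\mathcal E_\omega^0$ be $\Phi_\omega-\bar\Phi_\omega$ plus the first-order term in the expansion of $\bar\Phi_\omega(Wp,Wq)$ at $\widehat R_s(0)=I$. With $h=\|\widehat R_s(0)-I\|$, this term has norm at most $C\sqrt T\,h$. On $\mathcal G$ the remainder has norm at most $C(h\|\Phi_\omega-\bar\Phi_\omega\|+\sqrt T\,h^2)$. Both claims follow from $\mathrm Eh^2\le C/T$. □

Let $d(Q)$ be the Frobenius distance from $Q$ to the signed permutation matrices, and let

$$m_{ij}(Q)=\sum_kq_{ki}^2q_{kj}^2 .$$

The matrix $(m_{ij})$ is symmetric and its rows sum to one.

**Lemma 2** *For orthogonal $Q$ we have $\sum_{i<j}m_{ij}(Q)\asymp d(Q)^2$. On $\mathcal G$, if $BA=QW$, then*

$$c\,d(Q)\le\operatorname{err}(B)\le d(Q)+C\|\widehat R_s(0)-I\|.$$

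**Proof** We have $2\sum_{i<j}m_{ij}=\sum_k(1-\sum_iq_{ki}^4)$. The $k$th summand is comparable to the squared distance from $q_k$ to the nearest signed coordinate vector. When all these distances are small, orthogonality forces the nearest axes to be distinct. This proves the first claim.

The upper bound on the error is the triangle inequality. For the lower bound we may assume that $\operatorname{err}(B)$ is small. The singular values of $QW$ lie in $[1/2,2]$, so $QW$ is within $C\operatorname{err}(B)$ of a monomial matrix. The orthogonal polar factor is Lipschitz on compact sets of invertible matrices. It equals $Q$ at $QW$ and is a signed permutation at a monomial matrix. □

We write $G_\theta$ for the rotation in a coordinate plane $(i,j)$ whose $i$th and $j$th rows are $e_i\cos\theta+e_j\sin\theta$ and $-e_i\sin\theta+e_j\cos\theta$.

## 4. Consistency and Exact Rate of TDSEP/SOBI

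**Theorem 3** *Assume (i)–(iii) and $L\le T/2$, and put $S_+=\max(S,0)$. For every mixing matrix, the SOBI estimator satisfies*

$$\mathrm E\operatorname{err}(\widehat B)\le\frac C{1+S_+},\qquad \mathrm P\Big(\operatorname{err}(\widehat B)\ge\frac c{1+S_+}\Big)\ge c.$$

*In particular, it is consistent if and only if $S\to+\infty$.*

**Proof** Normalize $|\omega|=1$. Since the rows of $(m_{ij})$ sum to one, the contrast (1) equals

$$J(Q)=\text{const}-\sum_{i<j}S_{ij}m_{ij}(Q)+e(Q),\qquad e(Q)=\sum_k\mathcal E_\omega(q_k,q_k).\tag{3}$$

The function $e$ has the same value at all signed permutations. Hence $|e(Q)-e(I)|\le C\|\mathcal E_\omega\|d(Q)$. Let $\widehat Q$ be the maximizer.

*Upper bound.* We may assume $S\ge1$. By Lemma 2,

$$0\le J(\widehat Q)-J(I)\le-cS\,d(\widehat Q)^2+C\|\mathcal E_\omega\|d(\widehat Q).$$

Thus $d(\widehat Q)\le C\|\mathcal E_\omega\|/S$. Lemmas 1 and 2 give $\mathrm E\operatorname{err}(\widehat B)\le C/S+CT^{-1/2}$, and $S\le C\sqrt T$ by (2).

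*Size of the noise gradient.* Choose a pair $(i,j)$ with $S_{ij}=S$. Let $g$ be the derivative of $e(G_\theta)$ at $\theta=0$, and let $g^0$ be the same quantity computed from $\mathcal E^0_\omega$. Then

$$g^0=2\sum_\tau\omega_\tau\{\xi_{ii}(\tau)-\xi_{jj}(\tau)\}\{\xi_{ij}(\tau)+\xi_{ji}(\tau)\}+\text{an affine function of }\widehat R_s(0).$$

Products of four normalized sources at four distinct times are orthonormal. They are also orthogonal to every function of at most three times. Those with three factors $z_i$ and one factor $z_j$ arise in $g^0$ only from $\xi_{ii}(\xi_{ij}+\xi_{ji})$, where all coefficients are non-negative and cannot cancel. Bessel's inequality gives

$$\mathrm E(g^0)^2\ge cT^{-2}\sum_\tau\omega_\tau^2(T-\tau)(T-\tau-3)\ge c.$$

We also have $\mathrm E(g^0)^4\le C$, by the following standard hypercontractivity argument. Take an orthonormal basis $\{\phi\}$ of the centered polynomials of degree at most two in $z(1)$. Each has a finite fourth moment. Let $\mathcal P_r$ be the span of the products of at most $r$ factors $\phi(z(t))$ with distinct times. Any $f\in\mathcal P_r$ can be written as

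$$f=\mathrm Ef+\sum_{t,\phi}\phi(z(t))f_{t,\phi},$$

where $f_{t,\phi}\in\mathcal P_{r-1}$ depends on times before $t$. Burkholder's and Minkowski's inequalities give $\|f-\mathrm Ef\|_{L^4}^2\le C\sum_{t,\phi}\|f_{t,\phi}\|_{L^4}^2$. By induction, $\|f\|_{L^4}\le C_r\|f\|_{L^2}$. This applies to $g^0\in\mathcal P_4$, whose second moment is bounded by Lemma 1.

The Paley–Zygmund inequality, Lemma 1 and Markov's inequality now show that, with probability at least $c$, the event $\mathcal G$ occurs and

$$|g|\ge c,\qquad\|\mathcal E_\omega\|\le C.$$

*Lower bound.* Work on this event. We have $m_{ij}(G_\theta)=\frac12\sin^22\theta$, and the other pairs contribute nothing to (3). Therefore

$$J(G_\theta)-J(I)\ge g\theta-C(1+S_+)\theta^2.$$

Optimizing in $\theta$ gives $J(\widehat Q)-J(I)\ge c/(1+S_+)$.

If $S\ge0$, then (3) also gives $J(\widehat Q)-J(I)\le C\,d(\widehat Q)$. So $d(\widehat Q)\ge c/(1+S)$.

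If $S<0$, we use $\theta=\pi/4$ as well and obtain

$$J(\widehat Q)-J(I)\ge\max\{c,\ |S|/2-C\}\ge c'(1+|S|).$$

By (3) and Lemma 2, the left side is at most $C(1+|S|)d(\widehat Q)$. So $d(\widehat Q)\ge c$. In both cases Lemma 2 finishes the proof. □

The sign of $S$ matters. Let $n=2$, let $T$ be even, and let $v_{1,2}^2(t)=1\pm\frac12(-1)^t$. Equal weights on the even lags give $S\asymp\sqrt L$, and SOBI separates the sources as $L\to\infty$. Equal weights on the odd lags give $-S\asymp\sqrt L$. By (3), SOBI then converges to the $45^\circ$ mixture.

## 5. Limits of All Lag-Covariance Estimators

Let $\mathcal A$ be the set of $n\times n$ matrices with all singular values in $[1,2]$. In this section an estimator may depend on $V$.

**Theorem 4** *Assume (i)–(iii).*

*(a) For $L\le T/2$ there is a lag-covariance estimator, depending on $V$ through the numbers $M_{kl}(\tau)$, such that for every $A$*

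$$\mathrm E\operatorname{err}(\widehat B)\le C(1+\mathcal I)^{-1/2}.$$

*(b) Suppose that $z$ is Gaussian and $L\le T^{2/3}$. If $A$ is drawn uniformly from $\mathcal A$, every lag-covariance estimator satisfies*

$$\mathrm P\big(\operatorname{err}(\widehat B)\ge c(1+\mathcal I)^{-1/2}\big)\ge1/3.$$

*Under the conditions of (b), therefore,*

$$\inf_{\widehat B}\ \sup_A\ \mathrm E\operatorname{err}(\widehat B)\asymp(1+\mathcal I)^{-1/2}.$$

The estimator in (a) is not blind. It shows that the lower bound has the right order for every activity sequence. In the separable cases of Section 6, SOBI attains this order without knowing $V$.

### 5.1 An Estimator Attaining the Bound

**Proof of Theorem 4(a)** Under the constraint in (1), maximize

$$T\sum_{\tau=1}^L\sum_{k,l}M_{kl}(\tau)\{b_k^\top\widehat R(\tau)b_l\}^2.$$

Identify the matrix $pq^\top$ with the vector $p\otimes q$. Let $\widehat\Sigma(\tau)$ be the outer product of the vector $W\xi(\tau)W$ with itself, and define

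$$\Sigma_Q(\tau)=\sum_{k,l}M_{kl}(\tau)(q_k\otimes q_l)(q_k\otimes q_l)^\top .$$

Regard $\widehat\Sigma$ and $\Sigma_Q$ as tensors with an additional index $1\le\tau\le L$. The contrast is $\langle\Sigma_Q,\widehat\Sigma\rangle$, and $|\Sigma_Q|$ does not depend on $Q$. For the maximizer $Q$, the distance $\rho=|\Sigma_Q-\Sigma_I|$ thus satisfies

$$\tfrac12\rho^2=\langle\Sigma_I-\Sigma_Q,\Sigma_I\rangle\le\langle\Sigma_Q-\Sigma_I,\widehat\Sigma-\Sigma_I\rangle.\tag{4}$$

Every $\Sigma_Q$ lies in $\mathcal W\otimes\mathcal S$. Here $\mathcal W\subset\mathbb R^L$ is spanned by the $n^2$ sequences $M_{kl}$, and $\mathcal S$ by the matrices $(p\otimes q)(p\otimes q)^\top$. Moreover,

$$\big\langle\omega\otimes(p\otimes q)(p\otimes q)^\top,\ \widehat\Sigma-\Sigma_I\big\rangle=\mathcal E_\omega(p,q).$$

The projection of $\widehat\Sigma-\Sigma_I$ on $\mathcal W\otimes\mathcal S$ therefore has norm at most $C\sum_\omega\|\mathcal E_\omega\|$, where $\omega$ runs through an orthonormal basis of $\mathcal W$. By (4) and Lemma 1, $\mathrm E[\rho1_{\mathcal G}]\le C$.

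Expressing $\Sigma_Q-\Sigma_I$ in the orthonormal bases $q_k\otimes q_l$ and $e_i\otimes e_j$ gives

$$\rho^2=\sum_{i,j,k,l}q_{ki}^2q_{lj}^2\,|M_{kl}-M_{ij}|^2.$$

Multiply the inequality

$$|M_{ij}-M_{i'j}|^2\le2|M_{kl}-M_{ij}|^2+2|M_{kl}-M_{i'j}|^2$$

by $q_{ki}^2q_{ki'}^2q_{lj}^2$ and sum over all five indices. Do the same with the second index of $M$ varying. Adding the results yields

$$\sum_{i\ne i'}m_{ii'}(Q)\,\mathcal I_{ii'}\le8\rho^2.$$

If $\mathcal I\ge1$, then $d(Q)\le C\rho/\sqrt{\mathcal I}$, and the claim follows from Lemma 2 and (2). Otherwise it is trivial. □

### 5.2 The Lower Bound

The following estimate is proved in Appendix A.

**Proposition 5** *Assume (i)–(iii), with Gaussian $z$ and $L\le T^{2/3}$. Let $P_\theta$ be the law of $(G_\theta\widehat R_s(\tau)G_\theta^\top)_{0\le\tau\le L}$, where $G_\theta$ rotates the plane $(i,j)$. Then the total variation distance satisfies*

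$$\mathrm{TV}(P_0,P_\theta)\le C|\theta|\sqrt{1+\mathcal I_{ij}}.$$

**Proof of Theorem 4(b)** Take a pair with $\mathcal I_{ij}=\mathcal I$. Choose $\theta=c(1+\mathcal I)^{-1/2}\le\pi/4$ so that $\mathrm{TV}(P_0,P_\theta)\le1/3$. For any $A$, the same bound holds between the laws of the observed covariances under $A$ and under $AG_\theta$.

No matrix $B$ has error less than $\sin(\theta/2)$ for both mixing matrices. Indeed, such an error for $A$ puts a row of $BA$ at an angle less than $\theta/2$ from the $i$th axis. The same row of $BAG_\theta$ then makes an angle greater than $\theta/2$ with every axis. Hence

$$\mathrm P_A\{\operatorname{err}\ge\sin(\theta/2)\}+\mathrm P_{AG_\theta}\{\operatorname{err}\ge\sin(\theta/2)\}\ge2/3.$$

The map $A\mapsto AG_\theta$ preserves the uniform law on $\mathcal A$, so averaging proves the claim. □

### 5.3 Sharpness of the Exponent 2/3

Beyond $T^{2/3}$ lags, products of three sample covariances can carry information which $\mathcal I$ does not measure.

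**Proposition 6** *Let $n=2$ and let $z$ be Gaussian. Let $T\to\infty$ through multiples of four, with $L\le T/2$ and $L/T^{2/3}\to\infty$. Put*

$$v_{1,2}^2(t)=1+\tfrac12\cos(\pi t/2)\pm\varepsilon(-1)^t,\qquad\varepsilon=L^{-1/4}.$$

*Then $\mathcal I=O(1)$, but some lag-covariance estimator is consistent for every $A$.*

**Proof** We have $\Delta_{12}(t)=2\varepsilon(-1)^t$. Thus $M_{1k}(\tau)-M_{2k}(\tau)=O(\varepsilon^2+T^{-1})$, and $\mathcal I=O(1)$.

Write $\xi_q(\tau)=q^\top\xi(\tau)q$ and

$$U(q)=\sum\xi_q(\tau)\,\xi_q(\tau')\,\xi_q(\tau+\tau'),$$

where the sum is over multiples of four with $0<\tau<\tau'\le L/2$. Since $\xi_{Wq_1}(\tau)=\sqrt T\,b_1^\top\widehat R(\tau)b_1$, maximizing $U(Wq_1)$ under the constraint in (1) defines a lag-covariance estimator.

Let $q=(\cos\theta,\sin\theta)^\top$ and $\lambda=\cos2\theta$. The variance of $q^\top s(t)$ is

$$\sigma^2(t)=1+\tfrac12\cos(\pi t/2)+\lambda\varepsilon(-1)^t,$$

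which has period four. A term in a product of $U$ has non-zero mean only if its three pairs of times form a triangle. There are two triangles for each latest time $t>\tau+\tau'$, so the product has mean $2T^{-3/2}\sum_{t>\tau+\tau'}\sigma^6(t)$. Averaging $\sigma^6$ over a period gives

$$\mathrm EU(q)=\beta\big(\tfrac{11}8+\tfrac38\lambda\varepsilon+3\lambda^2\varepsilon^2\big),\qquad\beta\asymp L^2T^{-1/2}.$$

In particular, $\mathrm EU(e_1)-\mathrm EU(q)\ge\frac34\beta\varepsilon\sin^2\theta$.

A joint cumulant of $k$ variables $\xi_q(\tau_1),\dots,\xi_q(\tau_k)$ is a sum of traces of products of weighted shift matrices. It is $O(T^{1-k/2})$, and it vanishes unless $\pm\tau_1\pm\dots\pm\tau_k=0$ for some choice of signs. Expand $\operatorname{var}U(q)$ over the partitions of six factors which have no singleton and connect the two triples. There are four free lags.

- A single block contributes $O(L^4/T^2)$.
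- Block sizes $(4,2)$ and $(3,3)$ impose a non-trivial linear relation on the lags and contribute $O(L^3/T)$.
- Block sizes $(2,2,2)$ force the two triples to coincide and contribute $O(L^2)$.

Thus $\operatorname{var}U(q)=O(L^2)$. As $U$ is a form of degree six, $U-\mathrm EU=O_p(L)$ uniformly on the unit circle. Whitening changes $U$ by $O_p((\beta+L)T^{-1/2})=O_p(L)$. The maximizer therefore satisfies

$$\sin^2\widehat\theta=O_p\big(L/(\beta\varepsilon)\big)=O_p(T^{1/2}L^{-3/4})=o_p(1).\qquad\square$$

## 6. Examples

### 6.1 Slowly Varying Activity Levels

**Corollary 7** *Assume (i) and (ii). Let $v_i^2(t)$ be proportional to $a_i(t/T)$, where $a_1,\dots,a_n$ are positive Lipschitz functions on $[0,1]$, no two of them proportional. There is $c_0>0$ such that, for $L\le c_0T$, SOBI with equal weights satisfies*

$$\mathrm E\operatorname{err}(\widehat B)\asymp L^{-1/2}.$$

*It is thus $\sqrt T$-consistent for $L=\lfloor c_0T\rfloor$. For Gaussian $z$ and $L\le T^{2/3}$, the order $L^{-1/2}$ is minimax among lag-covariance estimators. The constants may depend on the $a_i$.*

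**Proof** Scale each $a_i$ to have integral one. For $\tau\ge1$,

$$\gamma_{ij}(\tau)=\int_0^1(a_i-a_j)^2+O(\tau/T).$$

Hence $S\asymp\sqrt L$ if $c_0$ is small, and $\mathcal I\asymp L$ by (2). Apply Theorems 3 and 4. □

Non-proportionality is also the condition which Kawanabe and Müller record for the algorithm of Pham and Cardoso. Their data sets 'sin_supG' and 'sin_subG' have profiles of this form, so SOBI separates such sources asymptotically when the number of lags grows as above. In 'com_supG' and 'com_subG' all activity levels are equal. There $S=0$, and SOBI fails for every choice of weights and $L\le T/2$.

### 6.2 Stationary Activity Levels

Let $g(t)$ be a stationary Gaussian vector process, independent of $z$, with

$$\|\operatorname{cov}\{g(t),g(t-\tau)\}\|\le C(1+|\tau|)^{-\alpha},\qquad0<\alpha<1.\tag{5}$$

Before normalization, the squared activity levels are $f_i(g(t))$. We assume that each $f_i$ is smooth, bounded above and away from zero, and has bounded first and second derivatives. We scale it so that $\mathrm Ef_i(g(t))=1$. Imposing (iii) multiplies the original mixing matrix $A_0$ by a random diagonal matrix with bounded norm and inverse. This changes the error by a bounded factor. In this subsection constants may also depend on the $f_i$ and the law of $g$.

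Let $\gamma^*_{ij}$ be the autocovariance function of $f_i(g(t))-f_j(g(t))$. For the positive result we require

$$\gamma_{ij}^*(\tau)\sim c_{ij}\tau^{-\alpha}\quad(\tau\to\infty),\qquad c_{ij}>0\ \text{ for all }i\ne j.\tag{6}$$

For example, take $f_i(g)=1+\frac12\sin g_i$, with centered $g$ and $\operatorname{cov}\{g_i(t),g_j(t-\tau)\}=r_{ij}(1+|\tau|)^{-\alpha}$. Here $(r_{ij})$ is any correlation matrix with off-diagonal entries below one. Then (6) holds with $c_{ij}=(1-r_{ij})/(2e)$.

Put $\Lambda_L=\sum_{\tau=1}^L\tau^{-2\alpha}$.

**Corollary 8** *Assume (ii) and the model just described, including (5).*

*(a) Suppose that $\alpha\le1/2$, that (6) holds, and that $L\to\infty$ with $L=o(T)$. Use equal weights if $\alpha<1/2$, and $\omega_\tau=\tau^{-1/2}$ if $\alpha=1/2$. Then SOBI is consistent, with error $O_p(\Lambda_L^{-1/2})$.*

*(b) If $\alpha>1/2$, SOBI is inconsistent for every sequence of weights and every $L\le T/2$.*

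*(c) If $z$ is Gaussian and $L\le T^{2/3}$, no lag-covariance estimator has error $o_p(\Lambda_L^{-1/2})$ for every mixing matrix. In particular, for $\alpha>1/2$ none is consistent for every mixing matrix.*

The case $\alpha>1/2$ includes all faster decay, such as that of a stable Gaussian autoregression.

**Proof** Let $X,Y$ be jointly Gaussian with cross-covariance $R$. Replace $R$ by $\lambda R$, $0\le\lambda\le1$, keeping the marginals fixed. The derivative of $\mathrm E[\phi(X)\psi(Y)]$ in $\lambda$ is $\mathrm E[\nabla\phi(X)^\top R\nabla\psi(Y)]$ (Price, 1958). The covariance of $\phi(X)$ and $\psi(Y)$ is therefore $O(\|R\|)$ when their first derivatives are bounded. If the second derivatives are bounded too, differentiating again gives

$$\operatorname{cov}\{\phi(X),\psi(Y)\}=(\mathrm E\nabla\phi)^\top R\,(\mathrm E\nabla\psi)+O(\|R\|^2).\tag{7}$$

Put $\zeta_i(t)=f_i(g(t))-1$. Then $K_{ij}(\tau)=\mathrm E[\zeta_i(t)\zeta_j(t-\tau)]=O(\tau^{-\alpha})$ for $\tau\ge1$. View $\zeta_i(t)\zeta_j(t-\tau)$ as a function of $(g(t),g(t-\tau))$. The entries of its mean gradient are covariances of Lipschitz functions of $g(t)$ and $g(t-\tau)$, so they are $O(\tau^{-\alpha})$. Summing (7) over pairs of times gives

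$$\operatorname{var}\Big\{\frac1T\sum_{t=\tau+1}^T\zeta_i(t)\zeta_j(t-\tau)\Big\}\le C\big(\tau^{-2\alpha}T^{-\alpha}+\Lambda_T/T\big).$$

The normalized levels are $v_i^2=1+\eta_i$, where $\eta_i=(\zeta_i-\bar\zeta_i)/(1+\bar\zeta_i)$ and $\bar\zeta_i$ is the sample mean. Let

$$\widehat K_{ij}(\tau)=\frac1T\sum_{t=\tau+1}^T\eta_i(t)\eta_j(t-\tau).$$

A sum of $\zeta_i$ over a subinterval of $\{1,\dots,T\}$, divided by $T$, has second moment $O(T^{-\alpha})$. Centering therefore changes the vector of $L$ sample covariances by $O_p(\sqrt L\,T^{-\alpha})$ in Euclidean norm. Rescaling multiplies it by $1+O_p(T^{-\alpha/2})$. Also,

$$LT^{-2\alpha}\le L\Lambda_T/T\le C(L/T)^\alpha\Lambda_L,$$

because $\Lambda_T-\Lambda_L\le CL^{-\alpha}T^{1-\alpha}$ and $\Lambda_L\ge L^{1-2\alpha}$. We conclude that

$$\sum_{\tau=1}^L\big\{\widehat K_{ij}(\tau)-(1-\tau/T)K_{ij}(\tau)\big\}^2=O_p\big((L/T)^\alpha\Lambda_L\big).\tag{8}$$

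Since $\gamma_{ij}=\widehat K_{ii}+\widehat K_{jj}-\widehat K_{ij}-\widehat K_{ji}$, it follows that

$$S_{ij}=\frac1{|\omega|}\sum_\tau\omega_\tau(1-\tau/T)\gamma^*_{ij}(\tau)+O_p\big((L/T)^{\alpha/2}\Lambda_L^{1/2}\big).$$

In (a), the first term is positive and of order $\Lambda_L^{1/2}$, and the second is of smaller order. In (b), $\Lambda_L$ is bounded and $S=O_p(1)$. Theorem 3, applied conditionally on $V$, proves both parts.

For (c), note that $\eta_i-\eta_j$ sums to zero over the record. Hence, for $1\le\tau\le L$,

$$M_{ik}(\tau)-M_{jk}(\tau)=\widehat K_{ik}(\tau)-\widehat K_{jk}(\tau)+O(L/T),$$

and similarly for negative lags. By (8), $\mathcal I=O_p(\Lambda_L)+O(L^3/T^2)=O_p(\Lambda_L)$.

Draw $A_0$ uniformly from a fixed compact set of invertible matrices. Choose this set so large that, given any $V$, the normalized mixing matrix has density at least $c$ on $\mathcal A$. Theorem 4(b) then gives $\mathrm P(\operatorname{err}\ge c\Lambda_L^{-1/2})\ge c$ for large $T$. By dominated convergence, the error cannot be $o_p(\Lambda_L^{-1/2})$ for every $A_0$. □

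| activity levels | error of SOBI | other lag-covariance estimators |
|---|---|---|
| non-proportional Lipschitz profiles | $L^{-1/2}$ | no better order |
| stationary, $\alpha<1/2$ | $L^{\alpha-1/2}$ | no better order |
| stationary, $\alpha=1/2$ | $(\log L)^{-1/2}$, with weights | no better order |
| stationary, $\alpha>1/2$ | inconsistent | none consistent |
| two levels proportional, or $L$ bounded | inconsistent | none consistent |

Table 2: Separation of white sources under the assumptions of the results above. The last column assumes Gaussian $z$ and $L\le T^{2/3}$.

## 7. Conclusions

For bounded activity levels and a fixed set of lags, our results confirm the verdict of Kawanabe and Müller on TDSEP/SOBI. With a growing set of lags the algorithm can separate white sources, and under (i)–(iii) it does so exactly when $S\to+\infty$. This criterion involves only the activity levels and the lag weights. The law of the normalized sources affects the constants alone.

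For Gaussian normalized sources and $L\le T^{2/3}$, the quantity $\mathcal I$ limits every method based on the same covariances. The limitation comes from reducing the data to these matrices, and it does not apply to methods which use the full record.

We have not determined the minimax error beyond $T^{2/3}$ lags, where Proposition 6 shows that a different formula is needed. We have also not extended Theorem 4(b) to a prescribed non-Gaussian law of $z$. Our statements about SOBI concern the global maximizer of its contrast and leave aside the convergence of numerical schemes.

## Appendix A. Proof of Proposition 5

We bound the derivative in $\theta$ of the expectation of a bounded test function. The tools are a cumulant expansion by repeated Gaussian integration by parts (compare Nourdin and Peccati, 2010) and Malliavin's method of removing derivatives from a test function (see Nualart, 2006). The main point is to keep the constants independent of the number of lags.

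### A.1 Quadratic Forms

Stack the sources into a vector $s=D^{1/2}z\in\mathbb R^{nT}$, where $z$ is standard Gaussian and $D=\operatorname{diag}(v_k^2(t))$. Index the statistics by $a=(\tau,k,l)$ with $0\le\tau\le L$, taking $k\le l$ when $\tau=0$. There are $\nu\asymp L$ indices. Write

$$F_a=T^{-1/2}\sum_ts_k(t)s_l(t-\tau)=s^\top N_as=z^\top H_az,$$

with $N_a$ symmetric and $H_a=D^{1/2}N_aD^{1/2}$. These matrices have pairwise disjoint supports. For $u\in\mathbb R^\nu$ and $H(u)=\sum_au_aH_a$, we thus have

$$\|H_a\|\le CT^{-1/2},\qquad c|u|\le\|H(u)\|_F\le C|u|.\tag{9}$$

Rotating every $s(t)$ by $G_\theta$ changes $D$ with derivative $\dot D$ at $\theta=0$. This matrix is block diagonal in time, with blocks $-\Delta_{ij}(t)(e_ie_j^\top+e_je_i^\top)$. The score is $z^\top H_0z$, where

$$H_0=\tfrac12D^{-1/2}\dot DD^{-1/2},\qquad\operatorname{tr}H_0=0,\qquad\|H_0\|\le C.$$

For a square matrix $K$, put $\Psi[K]=z^\top Kz-\operatorname{tr}K$. We will prove that

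$$\big|\mathrm E\{\Psi[H_0]f(F)\}\big|\le C\sqrt{1+\mathcal I_{ij}}\tag{10}$$

for every smooth, compactly supported $f$ with $|f|\le1$.

This suffices. The expectation in (10) is the derivative of $\int f\,dP_\theta$ at zero. Rotations act on $F$ through a group of linear maps, so the derivative at any other $\theta$ has the same form with another such $f$. Integrating in $\theta$ and taking the supremum over $f$ proves Proposition 5.

### A.2 The Gram Matrix of the Gradients

Let $Z$ be the $nT\times\nu$ matrix with columns $H_az$. Put $\Gamma=Z^\top Z$ and $\bar\Gamma=\mathrm E\Gamma$. By (9), $2c_1I\preceq\bar\Gamma\preceq CI$ for a constant $c_1>0$.

**Lemma 9** *For every $p\ge1$, $(\mathrm E\|\Gamma-\bar\Gamma\|^p)^{1/p}\le C_p\sqrt{L/T}\,\log T$.*

**Proof** Let $X$ be a centered Gaussian $d_1\times d_2$ matrix, and let $\sigma^2=\max(\|\mathrm EXX^\top\|,\|\mathrm EX^\top X\|)$. Tropp (2012, Theorem 1.5) gives

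$$\mathrm P(\|X\|\ge r)\le(d_1+d_2)e^{-r^2/(2\sigma^2)}.$$

Hence $(\mathrm E\|X\|^p)^{1/p}\le C_p\sigma\sqrt{\log(d_1+d_2)}$. We apply this three times.

First, $\mathrm EZ^\top Z=\bar\Gamma$ and $\mathrm EZZ^\top=\sum_aH_a^2\preceq C(L/T)I$. So $\|Z\|$ has $L^p$ norm at most $C_p\sqrt{\log T}$.

Second, define $Z_2$ by $Z_2u=(H(u)H_az)_a$. For unit $u$,

$$\mathrm E|Z_2u|^2=\sum_a\|H(u)H_a\|_F^2\le CL/T.$$

Summing the covariance matrices of the columns gives

$$\|\mathrm EZ_2Z_2^\top\|\le\sum_{a,b}\|H_bH_a\|^2\le CL^2/T^2.$$

So $\|Z_2\|$ has $L^p$ norm at most $C_p\sqrt{(L/T)\log T}$.

Third, let $Z'$ be an independent copy of $Z$. Given $Z$, the matrix $Z^\top Z'$ is Gaussian. Its two variance parameters are

$$\Big\|Z^\top\Big(\sum_aH_a^2\Big)Z\Big\|\le C\frac LT\|Z\|^2,\qquad\sup_{|u|=1}\|H(u)Z\|_F^2=\|Z_2\|^2.$$

Thus $\|Z^\top Z'\|$ has $L^p$ norm at most $C_p\sqrt{L/T}\log T$.

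The matrices $Z_\pm=(Z\pm Z')/\sqrt2$ are independent copies of $Z$, and

$$\Gamma-\bar\Gamma=\mathrm E[Z_+^\top Z_-+Z_-^\top Z_+\mid Z].$$

Jensen's inequality completes the proof. □

Let $\Omega=\{z:\|\Gamma-\bar\Gamma\|\le c_1\}$. On $\Omega$, both $\|Z\|$ and $\|\Gamma^{-1}\|$ are bounded by $C$. Since $\sum_kH_{(0,k,k)}=T^{-1/2}D$, we also have $|z|^2\le CT$ there. In particular, $\Omega$ is compact.

### A.3 Removing Derivatives from the Test Function

For a smooth tensor-valued function $U(z)$, put

$$\|U\|_{(m)}^2=\sum_{r=0}^m\mathrm E|\nabla^rU|^2.$$

**Lemma 10** *Let $0\le k\le3$. Let $U$ be smooth and supported in $\Omega$, with values in $(\mathbb R^\nu)^{\otimes k}$. For $f$ as in (10),*

$$\big|\mathrm E\langle U,(\nabla^kf)(F)\rangle\big|\le C\|U\|_{(k)}.$$

**Proof** The case $k=0$ is immediate. Near $\Omega$ define $Y=\frac12Z\Gamma^{-1}$. Since $\nabla_z\{f(F)\}=2Z(\nabla f)(F)$, we have

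$$\langle Yu,\nabla_z\{f(F)\}\rangle=\langle u,(\nabla f)(F)\rangle.$$

Let $\nabla^*X=z\cdot X-\operatorname{div}X$ be the Gaussian adjoint of the gradient. With $Y$ and $\nabla^*$ acting on the first tensor index, integration by parts gives

$$\mathrm E\langle U,(\nabla^kf)(F)\rangle=\mathrm E\langle\nabla^*(YU),(\nabla^{k-1}f)(F)\rangle.$$

The function $\nabla^*(YU)$ is again smooth and supported in $\Omega$. By induction it is enough to prove, for $1\le m\le3$,

$$\|\nabla^*X\|_{(m-1)}\le C\|X\|_{(m)},\qquad\|YU\|_{(m)}\le C\|U\|_{(m)}.\tag{11}$$

The first inequality follows, with no dependence on dimension, from the standard relations

$$\mathrm E|\nabla^*X|^2\le\mathrm E|X|^2+\mathrm E|\nabla X|^2,\qquad\partial_r\nabla^*X=\nabla^*\partial_rX+X_r.$$

For the second, given a matrix-valued function $K(z)$, define pointwise

$$[K]_r=\sup_{|u|=1}|\nabla^r(Ku)|,$$

where $u$ is a constant vector. Leibniz's rule gives

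$$|\nabla^r(KU)|\le\sum_{p=0}^r\binom rp[K]_p\,|\nabla^{r-p}U|.\tag{12}$$

On $\Omega$ we have $[Z]_0\le C$, and $[Z]_1\le C$ by (9). Next, $(\Gamma u)_a=z^\top H_aH(u)z$. For unit $u$, therefore,

$$|\nabla(\Gamma u)|^2\le2\sum_a\|H_a\|^2|Zu|^2+2\|H(u)Z\|_F^2\le C,$$

$$|\nabla^2(\Gamma u)|^2\le4\sum_a\|H_a\|^2\|H(u)\|_F^2\le C.$$

Higher derivatives of $Z$ and $\Gamma$ vanish. Differentiating $\Gamma\Gamma^{-1}u=u$ gives, for $r\ge1$,

$$[\Gamma^{-1}]_r\le\|\Gamma^{-1}\|\sum_{p=1}^r\binom rp[\Gamma]_p[\Gamma^{-1}]_{r-p}.$$

Hence $[\Gamma^{-1}]_r\le C$ on $\Omega$ for $r\le3$. Applying (12) to $\Gamma^{-1}$ and then to $Z$ proves (11). □

### A.4 Expansion of the Score

Fix a smooth function $\psi$ with values in $[0,1]$, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Put

$$\Theta=c_1^{-6}\operatorname{tr}\{(\Gamma-\bar\Gamma)^6\},\qquad\chi=\psi(\Theta).$$

Then $\chi$ is supported in $\Omega$. By Lemma 9 and $L\le T^{2/3}$, the $L^p$ norm of $\Theta$ is at most $C_pT^{-1/3}\log^6T$ for every $p$. So the event $\{\Theta\ge1/2\}$ has probability $O(T^{-r})$ for every $r$. In particular,

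$$\mathrm E\{(1-\chi)\Psi[H_0]f(F)\}=o(1).$$

Since $\Psi[K]=\nabla^*(Kz)$, every smooth $\phi$ satisfies

$$\mathrm E\{\chi\Psi[K]\phi(F)\}=\mathrm E\{(Kz\cdot\nabla\chi)\phi(F)\}+2\sum_a\mathrm E\big\{\chi\big(\operatorname{tr}(H_aK)+\Psi[H_aK]\big)(\partial_a\phi)(F)\big\}.$$

Apply this three times, starting with $K=H_0$ and $\phi=f$. With derivatives of $f$ evaluated at $F$, we obtain

$$\mathrm E\{\chi\Psi[H_0]f\}=\sum_{k=0}^22^k\,\mathrm E\langle\mathcal R_k,\nabla^kf\rangle+\sum_{k=1}^32^k\,\mathrm E\langle\chi\mathcal T_k,\nabla^kf\rangle+8\,\mathrm E\langle\chi\mathcal U,\nabla^3f\rangle,$$

where

$$\begin{aligned}(\mathcal R_k)_{a_1\dots a_k}&=(H_{a_k}\cdots H_{a_1}H_0z)\cdot\nabla\chi,\\(\mathcal T_k)_{a_1\dots a_k}&=\operatorname{tr}(H_{a_k}\cdots H_{a_1}H_0),\\\mathcal U_{a_1a_2a_3}&=\Psi[H_{a_3}H_{a_2}H_{a_1}H_0].\end{aligned}$$

Because $|z|^2\le CT$ on $\Omega$, the tensors $\mathcal R_k$, $\chi\mathcal T_k$, $\chi\mathcal U$ and their first three derivatives are bounded by a fixed power of $T$. On the open set $\{\Theta<1/2\}$ we have $\chi=1$. It follows that

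$$\|\mathcal R_k\|_{(3)}=o(1),\qquad\|\chi\mathcal T_k\|_{(3)}\le|\mathcal T_k|+o(1),\qquad\|\chi\mathcal U\|_{(3)}\le\|\mathcal U\|_{(3)}+o(1).$$

A direct calculation gives $\|\Psi[K]\|_{(3)}^2\le10\|K\|_F^2$. By (9),

$$\|\mathcal U\|_{(3)}^2\le CL^3/T^2\le C.$$

Lemma 10 now yields

$$\big|\mathrm E\{\Psi[H_0]f(F)\}\big|\le C\big(1+|\mathcal T_1|+|\mathcal T_2|+|\mathcal T_3|\big).\tag{13}$$

### A.5 The Trace Tensors

Write $\Delta=\Delta_{ij}$. The entries of $\mathcal T_k$ are

$$\tfrac12\operatorname{tr}(N_{a_k}D\cdots DN_{a_1}\dot D).$$

The only entry of $\mathcal T_1$ which could be non-zero is a multiple of $\sum_t\Delta(t)$. This sum vanishes by (iii), so $\mathcal T_1=0$.

The entry of $N_a$ in position $((k,t),(l,t'))$ depends only on $(k,l,t-t')$ and is at most $T^{-1/2}$. Each $N_a$ is non-zero for at most two such triples, and each triple belongs to at most one $a$.

Expanding the trace, an entry of $\mathcal T_2$ is therefore a sum of boundedly many bounded multiples of numbers

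$$\frac1T\sum_t\Delta(t)v_k^2(t-h)=M_{ik}(h)-M_{jk}(h),\qquad|h|\le L.$$

Each pair $(k,h)$ occurs in boundedly many entries. Thus

$$|\mathcal T_2|^2\le C(1+\mathcal I_{ij}).$$

In the same way,

$$|\mathcal T_3|^2\le\frac CT\sum_{k,l}\ \sum_{|h|,|h'|\le L}\mu_{kl}(h,h')^2,\qquad\mu_{kl}(h,h')=\frac1T\sum_t\Delta(t)v_k^2(t-h)v_l^2(t-h').$$

The last sum runs over all integers $t$, so it is unchanged when $t$ is replaced by $t-r$. Do this for $r=1,\dots,L$, enlarge the range of the other two shifts, and expand the square:

$$\begin{aligned}L\sum_{|h|,|h'|\le L}\mu_{kl}(h,h')^2&\le\sum_{r=1}^L\ \sum_{|p|,|p'|\le2L}\Big\{\frac1T\sum_t\Delta(t-r)v_k^2(t-p)v_l^2(t-p')\Big\}^2\\&\le\frac{CL^2}{T^2}\sum_{t,t'}|X(t,t')|,\end{aligned}$$

where $X(t,t')=\sum_{r=1}^L\Delta(t-r)\Delta(t'-r)$. At most $4T^2$ of these numbers are non-zero. By (2),

$$\frac1{T^2}\sum_{t,t'}X(t,t')^2=\sum_{r,r'=1}^L\gamma_{ij}(r-r')^2\le CL(1+\mathcal I_{ij}).$$

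The Cauchy–Schwarz inequality therefore gives

$$|\mathcal T_3|^2\le C\,\frac{L^{3/2}}T\,(1+\mathcal I_{ij})^{1/2}\le C(1+\mathcal I_{ij}),$$

where the last step uses $L\le T^{2/3}$. Substituting the three bounds into (13) proves (10), and hence Proposition 5. □
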